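\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\avg}{\mathrm{avg}}
\newcommand{\val}{\mathrm{sum}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Composition Games over Hidden Networks:\\ the Power of Appeals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the EU grant games of Kutten, Lavi and Trehan, an agency wants to fund a connected group of researchers whose total value reaches a threshold and whose average value is high. The winners split the grant evenly. We ask how well \emph{any} deterministic protocol can do, in pure strong equilibrium, when the researchers know the values and the collaboration network, and the agency can only verify the values and links that are shown to it. For one grant we find the exact answer. If using a link requires the consent of both endpoints, the best strong price of anarchy is $3$. If one endpoint can establish a link alone, as in an appeal, it is $\sqrt{3/2}\approx 1.22$; the earlier protocol with appeals achieves $2$. For $K$ grants to disjoint groups, measured by the sum of their averages, the gap becomes unbounded. Every protocol based on consent has strong price of anarchy at least $2K+1$, while a protocol with appeals guarantees $48$, for every $K$ and every network.
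\end{abstract}

\section{Introduction}

A party that sponsors a team rarely knows who can work with whom. It learns this from the candidates, and they have reasons to be selective. Two members of a winning team may keep quiet about a tie between them, because it would allow a better team in which their shares are no larger. Rules for composing teams therefore have to elicit the network, as well as choose a good part of it.

Kutten, Lavi and Trehan~\cite{KLT} introduced a simple model of team composition. Researchers are the nodes of a collaboration network, and each has a verifiable value. A consortium is eligible if it is connected and its total value is at least $T$. An agency wants to give a fixed grant to an eligible consortium of the highest average value. The winners split the grant evenly, so each researcher wants to be in a winning consortium that is as small as possible. A protocol is judged by its \emph{strong price of anarchy} (SPOA), the worst ratio between the optimum and the outcome of a strong equilibrium.

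They analyzed a protocol based on consent, the CCC game, showed that its SPOA is at least $3$, and conjectured that this is tight. They then let rejected researchers appeal, and the resulting MAGNET game has SPOA $2$. Their conclusion was that appeals matter. This conclusion compares two particular games, however, and a better game based on consent might have closed the gap. They asked whether other mechanisms do better, and what happens when several consortia form at once.

We compare the two \emph{principles}. Neither CCC nor MAGNET needs to know the network in advance, since each only checks the links that a proposal or an appeal relies on. We study all protocols for an agency in this position. In a \emph{consent protocol} a link can be used only if both endpoints present it. In an \emph{appeal protocol} one endpoint suffices. Protocols may use arbitrary messages and any number of rounds. Throughout, they are deterministic, grants are split evenly, and equilibria are pure strong equilibria among researchers who know the instance. The table gives the best SPOA in each class. With $K$ grants, the winning consortia are disjoint and the objective is the sum of their averages.

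\begin{center}
\begin{tabular}{l|c|c}
 & consent & appeals\\ \hline
one grant & exactly $3$ & exactly $\sqrt{3/2}$\\
$K$ grants & between $2K+1$ and $3K$ & at most $\min\{48,\ K\sqrt{3/2}\}$
\end{tabular}
\end{center}

Thus no consent protocol improves on the factor $3$ of the CCC game, whose conjectured bound we also prove. MAGNET, in contrast, is not optimal in its class. For one grant we find the best SPOA with appeals separately for every size $k$ of the optimal consortium. It equals
\[
\rho_k=\min\Bigl\{1+\tfrac1k,\ \sqrt{2-\tfrac2k}\Bigr\},
\]
and a single one-round game attains it for all $k$. MAGNET guarantees $1+1/k$ on complete graphs, but its ratio tends to $2$ on lines~\cite{KLT}. Our game guarantees $1+1/k$ on every network. With many grants, the right to appeal makes the difference between a constant loss and a loss that grows linearly in $K$.

The main obstacle is that the agency has no money with which to reward disclosure. A member of a smallest eligible consortium that wins already has her best possible payoff, so nothing can persuade her to reveal a link. We overcome this by deliberately funding a consortium that is slightly too large, typically by adding one \emph{guest}. A member who reveals a hidden link may then have the guest removed. Every link inside the consortium has an endpoint other than the guest, so one guest brings all of them to light. Our lower bound shows that a sacrifice of this kind is unavoidable. With many grants there may not be enough guests to go around. We then prove that the links that stay hidden cost only a constant factor.

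\section{Related Literature}

The closest work is~\cite{KLT}, from which we take the model, the solution concept and the questions. That paper does not specify whether the agency knows the network. Our lower bounds concern an agency that does not. Our upper bounds apply either way. Strong equilibrium is due to Aumann~\cite{Aumann}, and the SPOA to Andelman, Feldman and Mansour~\cite{AFM}. The idea of optimizing the price of anarchy over a whole class of protocols appears, for cost sharing, in Chen, Roughgarden and Valiant~\cite{CRV}.

Our tools come from implementation theory. Maskin~\cite{Maskin79} and Dutta and Sen~\cite{DS} study implementation in strong equilibrium when preferences vary with the state. Here preferences are fixed, and only the available evidence varies. Nash implementation with evidence is studied by Kartik and Tercieux~\cite{KT}, Ben-Porath and Lipman~\cite{BL}, and Banerjee, Chen and Sun~\cite{BCS}. From this line of work we take the idea of rewarding an agent who refutes a unanimous report. Our lower bounds follow the logic of its monotonicity conditions. The mechanisms of~\cite{BL,BCS} pay the reward with monetary transfers, which we do not have. The optimum then cannot be implemented, and the problem is to find how close to it one can get. To settle disputes we use a modulo game, a standard device (see Saijo~\cite{Saijo}, and Jackson~\cite{Jackson} for its limitations).

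Our paper is also related to approximate mechanism design without money~\cite{PT}. In particular, Alon et al.~\cite{AFPT} and Zhang, Zhang and Zhao~\cite{ZZZ} select agents from a graph that the agents themselves report. There, edges determine an agent's merit, and agents care only about being selected. Here, edges determine which groups are feasible, and agents also care about the size of the group.

\section{Two Classes of Protocols, and the Limits of Consent}
\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of researchers, a threshold $T>0$, and $K\ge1$ grants of $M$ Euros each. An \emph{instance} $I$ consists of a graph on $N$, the collaboration network, and values $0\le v_i<T$. The network need not be connected. Write $\val(S)$ and $\avg(S)$ for the total and the average value of a set $S$. The set is \emph{eligible} if it induces a connected subgraph and $\val(S)\ge T$. An eligible set thus has at least two members. We consider only instances that have an eligible set.

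An \emph{award} is a family of at most $K$ disjoint eligible sets. Its \emph{quality} is the sum of their averages, and $\OPT(I)$ is the highest quality of an award. A member of a funded set $W$ is a \emph{winner} and has utility $M/|W|$. Everyone else is a \emph{loser} and has utility $0$. The \emph{best} consortium is the eligible set of highest average, with ties broken by smaller size and then by a fixed order on subsets of $N$. As in~\cite{KLT}, we denote the best consortium of $I$ by SOW (Social Optimum Winner).

The agency knows only $n$, $T$ and $K$. Researcher $i$ holds a certificate for her value and one for each link at $i$. She can withhold certificates, but cannot forge them. A \emph{protocol} lets each researcher send a message, from a set that does not depend on $I$, together with any of her certificates. It maps these submissions to an outcome. A link is \emph{established}
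\begin{itemize}
\item in a \emph{consent protocol}, if both endpoints submit it;
\item in an \emph{appeal protocol}, if at least one endpoint submits it.
\end{itemize}
The \emph{record} $H$ consists of the researchers who certified their values and the established links among them. Eligibility, awards and the best consortium are defined in $H$ just as in $I$. The only restriction on a protocol is that its outcome be a (possibly empty) award in $H$. CCC is a consent protocol. MAGNET is an appeal protocol, since appellants attach themselves to the current winners without their agreement.

A profile of pure strategies is a \emph{strong equilibrium} if no nonempty coalition has a deviation that strictly increases the utility of each of its members. The SPOA of a protocol is the supremum of $\OPT(I)$ divided by the quality of the outcome, over all instances $I$ and all strong equilibria at $I$. It is infinite if some instance has no strong equilibrium.

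A protocol with several rounds is treated through its normal form. A strategy then prescribes an action after every history, using only certificates that its owner holds. Our lower bounds apply to such protocols without change.

We begin with consent. The following lemma is used again in Section~\ref{sec:many}.

\begin{lemma}
\label{lem:tree}
Let $S$ be eligible, and let $X$ be a smallest eligible subset of $S$. Then $\avg(S)\le 3T/|X|$.
\end{lemma}

\begin{proof}
Let $m=|X|$. If $m\le3$, use $\avg(S)<T$. Otherwise, walk around a spanning tree of $S$, traversing each link twice. This gives a cyclic sequence of $2(|S|-1)$ positions in which every member of $S$ appears. Consider the $2(|S|-1)$ windows of $m-1$ consecutive positions. The researchers in a window form a connected subset of $S$ with fewer than $m$ members, so their total value is less than $T$. Each member of $S$ appears in at least $m-1$ windows. Hence $(m-1)\val(S)<2|S|T$, and $\avg(S)<2T/(m-1)\le3T/m$.
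\end{proof}

In the CCC game each researcher proposes a consortium. An eligible set \emph{forms} if all its members propose it, and a formed set of highest average wins.

\begin{theorem}
\label{thm:consent}
With $K$ grants, every consent protocol has SPOA at least $2K+1$, and some consent protocol has SPOA at most $3K$. For $K=1$, every strong equilibrium of the CCC game is within a factor $3$ of the optimum.
\end{theorem}

\begin{proof}
For the upper bounds, order sets by size and then by the fixed order. Let $X$ be the first eligible set, and let $m=|X|$. By Lemma~\ref{lem:tree}, $\OPT(I)\le3KT/m$.

Change the CCC game so that the first formed set in this order wins, and nothing else is funded. Any profile in which $X$ forms is a strong equilibrium, since its members cannot gain and the others cannot displace it. In every strong equilibrium a set of size $m$ wins, since otherwise $X$ would deviate. The winner has average at least $T/m$, which gives the bound $3K$.

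Now take a strong equilibrium of the original CCC game. If a set of size $m$ wins, we are done. Otherwise all members of $X$ would gain if $X$ won. So some set that is already formed has average at least $\avg(X)\ge T/m$, and so does the winner.

For the lower bound, let $I$ contain a path $W=(w_1,\dots,w_{2K+1})$ in which $w_1$ has value $T-\epsilon$ and $w_{2K+1}$ has value $\epsilon$. In addition, $I$ has $KJ$ separate paths of $K$ researchers each, called legs. One end of each leg, its tip, has value $T-2\epsilon$. All other values are $0$. The only eligible set is $W$. So a protocol with finite SPOA has a profile $\sigma$ at $I$ that funds $W$.

Form $I^+$ by attaching $J$ legs to each of $w_{K+2},\dots,w_{2K+1}$, each leg by the end opposite its tip. Every eligible set of $I^+$ has at least $2K+1$ members. Indeed, if it has no tip, it contains $W$. If it has exactly one tip, it contains $w_1$, and hence a leg and at least $K+2$ members of $W$. If it has two or more tips, it contains two legs and a member of $W$.

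The profile $\sigma$ is available at $I^+$ and still funds $W$. No member of $W$ can gain, so none takes part in a profitable deviation. Without them no new link is established, and no set other than $W$ can be funded. So $\sigma$ is a strong equilibrium at $I^+$, of quality $T/(2K+1)$. On the other hand, each of the $K$ attachment points forms an eligible set with its own legs (for $J\ge2$ and small $\epsilon$). Hence
\[
\OPT(I^+)\ \ge\ K\cdot\frac{J(T-2\epsilon)}{JK+1},
\]
which tends to $T$ as $J\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{Main Result: the Disclosure Game for Arbitrary Hidden Networks}

We define one appeal protocol, which takes as a parameter a \emph{selection rule} $f$. The rule maps each record $H$ to an award in $H$. The \emph{top component} of a record or an instance is the connected component that contains its best consortium. We call $f$ \emph{admissible} if, whenever $H$ has an eligible set,
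\begin{enumerate}
\item[(A1)] $f(H)$ funds some consortium inside the top component of $H$, and
\item[(A2)] if $f(H)$ funds all $n$ researchers, then $f(H)=\{N\}$.
\end{enumerate}
The \emph{Disclosure Game} with rule $f$ has a single round.
\begin{itemize}
\item Each researcher $i$ submits certificates, a \emph{claim} $c_i\in\{0,\dots,n^2\}$, a \emph{nominee} $X_i\subseteq N$, and a \emph{ticket} $z_i\in N$. Let $d(H)$ be the number of researchers plus the number of links in the record. A claim is a statement of how large the record ought to be.
\item (Agreement) If $c_i=d(H)$ for all $i$, the outcome is $f(H)$.
\item (Dispute) Otherwise, let $Z=\{i:c_i<d(H)\}$. The \emph{chair} is the researcher $j$ with $j\equiv\sum_i z_i \pmod n$. Her nominee $X=X_j$ is funded, alone, provided that (1)~$X$ is eligible in $H$, (2)~$X\subseteq Z$, and (3)~either $X\ne Z$ or $X$ is the top component of $H$. If one of these conditions fails, nothing is funded.
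\end{itemize}

Claims protect full disclosure: a coalition that withholds links leaves the record smaller than the others claim. Conversely, a researcher who enlarges an agreed record refutes all the claims, and can choose the winner.

\subsection{Analysis of the strong equilibria}

In this subsection $f$ is any admissible rule.

\begin{lemma}
\label{lem:exist}
Any profile in which all researchers submit all their certificates and claim $d(I)$ is a strong equilibrium.
\end{lemma}

\begin{proof}
The outcome is $f(I)$. Suppose that a coalition $D$ has a profitable deviation, with record $H$. All members of $D$ become winners, so all values are certified. Every link missing from $H$ has both endpoints in $D$.

Suppose that the deviation leads to agreement. If $D\neq N$, then $d(H)=d(I)$, so $H=I$ and the outcome is unchanged. If $D=N$, the outcome is $\{N\}$ by (A2). The former winners, who exist by (A1), do not gain from this.

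So the deviation leads to a dispute, in which a set $X$ with $D\subseteq X\subseteq Z$ is funded. Researchers outside $D$ claim $d(I)\ge d(H)$, so $Z\subseteq D$. Hence $D=X=Z$, and $X$ is the top component of $H$. All missing links lie inside $X$, so $X$ is also a component of $I$. Restoring these links adds eligible sets only inside $X$, so $X$ is the top component of $I$. By (A1), $f(I)$ funds a subset of $X$. The members of this subset are in $D$ and do not gain, a contradiction.
\end{proof}

All the deviations below have the same form. A nonempty coalition $D$ \emph{files} $X$ if its members submit all their certificates and claim $0$, and one of them nominates $X$ and sets her ticket so as to become the chair. The result is a dispute. The new record contains the old one, and the new set $Z$ contains both $D$ and the old set $Z$.

\begin{lemma}
\label{lem:dispute}
If a strong equilibrium is a dispute, then $I$ has exactly one eligible set, and this set is funded. In particular, the outcome is optimal.
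\end{lemma}

\begin{proof}
If nothing is funded, let the top component $A$ of $I$ file $A$. It becomes the top component of the record, it is funded, and all its members gain. So some set $X\subseteq Z$ is funded.

Suppose that an eligible set $Y$ of $I$ is disjoint from $X$, or is smaller than $X$. Let $Y$ file $Y$. The new set $Z$ contains $X\cup Y\ne Y$, so $Y$ is funded, and all its members gain. Hence there is no such $Y$. In particular, all eligible sets lie in the component $A$ of $I$ that contains $X$.

If $X\ne A$, let $A\setminus X$ file $A$. The set $X$ is connected in the record, and all links at $A\setminus X$ are now established. So $A$ is a component of the new record, and it is the top one. It is funded, and all of $A\setminus X$ gain. Hence $X=A$. Any other eligible set would be smaller than $X$, so there is none.
\end{proof}

It remains to study equilibria with agreement. Call a researcher \emph{relevant} if her component of $I$ contains an eligible set. Call a link of $I$ \emph{hidden} if it joins relevant researchers and is missing from the record. For a winner $i$, let $s(i)$ be the size of her consortium.

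\begin{lemma}
\label{lem:agree}
Let $H$ be the record of a strong equilibrium with agreement. Then:
\begin{enumerate}
\item Every relevant researcher is in $H$, and every hidden link joins two winners.
\item Let $x$ be an endpoint of a hidden link. If $x\in X$ and $X$ is eligible once the links at $x$ are added to $H$, then $s(x)\le|X|$.
\item If $X$ is eligible in $I$ but not in $H$, then $X$ contains a hidden link $xy$ with $s(x)\le|X|$ and $s(y)\le|X|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a coalition files $X$, that this strictly enlarges the record, and that $X$ is eligible in the new record. Then $Z=N$, and $X$ is funded. (If $X=N$, it is the top component.) We use this in all three parts.

1. Let $A$ be a component of $I$ with an eligible set. Suppose that a loser $x\in A$, or a link at $x$, is missing from $H$. Consider the record that would result if all losers in $A$ submitted everything, and let $C$ be the component of $x$ in it. If $C$ contains a winner, it contains her whole consortium. If not, no link of $I$ leaves $C$, so $C=A$. In both cases $\val(C)\ge T$. Let the losers in $C$ file $C$. This enlarges the record and makes $C$ connected in it, so they all gain, a contradiction. Since winners are always in $H$, part 1 follows.

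2. Otherwise $x$ gains by filing $X$.

3. By part 1 all members of $X$ are in $H$, so $X$ contains a hidden link. Suppose that every hidden link in $X$ has an endpoint $i$ with $s(i)>|X|$. Let these endpoints file $X$. All links inside $X$ are then established, and every deviator gains.
\end{proof}

The next lemma explains why it helps to fund too many researchers.

\begin{lemma}
\label{lem:guest}
Suppose that a strong equilibrium with agreement and record $H$ funds a single consortium $W$. If $W$ properly contains a set that is eligible in $H$, or if $W$ is a component of $H$, then $H$ and $I$ have the same eligible sets.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:agree}(1), all hidden links lie inside $W$. Suppose that $S\subsetneq W$ is eligible in $H$. Grow $S$ to $W$ by adding one neighbor in $H$ at a time, and let $g$ be the last researcher added. Then $W\setminus\{g\}$ is eligible in $H$. A hidden link would have an endpoint in this set, contrary to Lemma~\ref{lem:agree}(2). So there are no hidden links.

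If $W$ is a component of $H$, it is also a component of $I$. A set that is eligible in $I$ but not in $H$ would then be a proper subset of $W$, contrary to Lemma~\ref{lem:agree}(3).
\end{proof}

Let $f_0$ be the rule that funds the best consortium of $H$ together with one of its neighbors, or alone if it has no neighbor. This rule is admissible. By the lemmas above, every strong equilibrium under $f_0$ funds SOW and at most one more researcher. This already gives SPOA at most $3/2$.

\subsection{The exact SPOA for one grant}

A guest is expensive when the best consortium is small, and the optimal rule then sometimes does without one. Recall that $\rho_k=\min\{1+1/k,\sqrt{2-2/k}\}$. Thus
\[
\rho_2=1,\qquad \rho_3=\sqrt{4/3},\qquad \rho_4=\sqrt{3/2},\qquad \rho_k=1+\tfrac1k\ \text{ for } k\ge5 .
\]
The largest of these numbers is $\rho_4$.

The rule $f_1$ is defined as follows. Let $S$ be the best consortium of $H$. If $S$ is a component of $H$, fund $S$. Otherwise, let $R$ be the best among the eligible sets of $H$ that properly contain $S$. Fund $R$ if $\avg(S)\le\rho_{|S|}\,\avg(R)$, and fund $S$ if not. This rule is admissible.

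\begin{theorem}
\label{thm:one}
Let $K=1$ and $k\ge2$. On the instances whose SOW has $k$ members, the Disclosure Game with rule $f_1$ has SPOA at most $\rho_k$, and every appeal protocol has SPOA at least $\rho_k$. Hence the best SPOA of an appeal protocol is exactly $\sqrt{3/2}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} A strong equilibrium exists by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:dispute}, it suffices to consider one with agreement. Let $Y$ be the SOW of $I$, and let $h=|S|$.

If $R$ is funded, then $S=Y$ by Lemma~\ref{lem:guest}, and the ratio is at most $\rho_k$ by the definition of $f_1$. If $S$ is funded and $Y$ is eligible in $H$, then $S=Y$ and the ratio is $1$.

In the remaining case, $S$ is funded and $Y$ is not eligible in $H$. By Lemma~\ref{lem:agree}, all hidden links lie inside $S$, the set $Y$ contains one of them, and $h\le k$. So $S\cup Y$ is connected in $H$ and has at most $k+h-2$ members. It properly contains $S$, because $Y\ne S$ and $|Y|\ge|S|$. Hence $R$ is defined, and
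\begin{equation}
\label{eq:union}
\avg(R)\ \ge\ \avg(S\cup Y)\ \ge\ \frac{\avg(Y)}{t},\qquad\text{where } t=1+\frac{h-2}{k}.
\end{equation}
The rule rejected $R$, so $\avg(S)>\rho_h\avg(R)$. Adding a single neighbor to $S$ shows that $\avg(S)\le(1+1/h)\avg(R)$. Therefore $\rho_h<1+1/h$. This means that $h\le4$ and $\rho_h^2=2-2/h$. Since $h\le k$, we also have $t\le\rho_h^2$. By~\eqref{eq:union},
\[
\frac{\avg(Y)}{\avg(S)}\ \le\ \frac{t}{\rho_h}\ \le\ \sqrt t .
\]
Finally, $h\le k$ gives $t\le2-2/k$, and $h\le4$ gives $t\le1+2/k\le(1+1/k)^2$. So $\sqrt t\le\rho_k$.

\medskip
\emph{Lower bound.} There is nothing to prove for $k=2$, so let $k\ge3$. Scale the values so that $T=1$, and put $w=\sqrt{2-2/k}-1\in(0,1)$. Let $I$ be the path $1,2,\dots,2k-2$ with
\[
v_1=1-(k-1)\epsilon,\qquad v_2=\dots=v_k=\epsilon,\qquad v_{2k-2}=w,
\]
and all other values $0$. For small $\epsilon>0$, the eligible sets are the prefixes with at least $k$ members. The prefix $S=\{1,\dots,k\}$ has average $1/k$. A longer proper prefix has average at most $1/(k+1)$. The whole path has average
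\[
\frac{1+w}{2k-2}=\frac{1}{k\sqrt{2-2/k}} .
\]
So $S$ is the SOW, and any other outcome has ratio at least $\rho_k$. We may therefore assume that the protocol has a strong equilibrium $\sigma$ at $I$ that funds $S$.

Form $I^+$ by adding a link between $1$ and $k$. Every eligible set of $I^+$ contains researcher $1$. If it omits researcher $2k-2$, it contains $S$. Otherwise it contains $Y=\{1,k,k+1,\dots,2k-2\}$, which also has $k$ members. So no member of $S$ can gain by deviating from $\sigma$ at $I^+$. The other researchers have the same strategies at $I^+$ as at $I$, with the same outcomes, so no coalition of them can gain either. Hence $\sigma$ is a strong equilibrium at $I^+$.

In $I^+$ we have $\avg(Y)=(1+w-(k-2)\epsilon)/k$, while larger sets have average at most $(1+w)/(k+1)$. So for small $\epsilon$ the SOW of $I^+$ is $Y$, of size $k$. The ratio of $\sigma$ at $I^+$ tends to $1+w\ge\rho_k$ as $\epsilon\to0$.
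\end{proof}

\subsection{Dependency on the number of grants}
\label{sec:many}

With several grants we cannot always give each consortium a guest. Many consortia may share a single neighbor, and a neighbor may belong to another consortium. So some links stay hidden. This is dangerous, because the links hidden by one consortium might serve many disjoint consortia at once. That is how the factor $K$ arose in Theorem~\ref{thm:consent}. The remedy is to let small consortia choose their guests first.

Given a record $H$, let $\alpha$ be the average of its best consortium, and let $q$ be the highest quality of an award in $H$. If $q\le32\alpha$, set $f_2(H)=f_0(H)$. Otherwise, take an award $\mathcal S$ of quality $q$ that has a member in the top component. (If an optimal award has none, replace one of its members by the best consortium.) Then $f_2(H)$ is obtained in three steps.

\begin{enumerate}
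\item Go through $\mathcal S$ in order of nondecreasing size. If the current set $S$ has a neighbor in $H$, outside $S$, that is not yet a guest, make one such neighbor its guest $g(S)$. The guest may belong to another set of $\mathcal S$. If there is no such neighbor, call $S$ \emph{bare}.
\item Two sets of $\mathcal S$ \emph{conflict} if one contains the guest of the other. Any $r$ sets span at most $r$ conflicts, so one of them conflicts with at most two of the others. Hence the conflict graph has a proper $3$-coloring. In each component of $H$, keep a color class with the largest sum of averages. Add to each kept set its guest, if it has one.
\item Discard one of the resulting consortia, leaving at least one in the top component. Fund the rest.
\end{enumerate}

Step 1 ensures the following property.
\begin{equation}
\label{eq:bare}
\text{If $S$ is bare, each neighbor of $S$ in $H$ equals $g(S')$ for some $S'$ with $|S'|\le|S|$.}
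\end{equation}
The consortia produced by Step 2 are disjoint and eligible, and at least one is in the top component. A guest multiplies an average by at least $2/3$, so their quality is at least $2q/9$. This exceeds $\alpha$, and each of them has average at most $\alpha$. So there are at least two, and Step 3 is possible. It ensures (A2), so $f_2$ is admissible. When $q>32\alpha$, the quality of $f_2(H)$ is at least
\begin{equation}
\label{eq:quality}
\frac{2q}{9}-\alpha\ >\ \Bigl(\frac29-\frac1{32}\Bigr)q\ >\ \frac{3q}{16}.
\end{equation}

\begin{lemma}
\label{lem:charge}
Consider a strong equilibrium with agreement under $f_2$, with $q>32\alpha$. Let $X$ be eligible in $I$ but not in $H$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $X$ contains a guest $g(S)$, for some $S\in\mathcal S$ with $|S|\le2|X|$.
\item[(b)] Every member of $X$ lies in a bare set $S\in\mathcal S$ with $|S|\le2|X|$.
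\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (a) fails. We first note:
\begin{quote}
$(*)$ If $z\in X$ is an endpoint of a hidden link and $s(z)\le2|X|$, then the consortium of $z$ is a bare set.
\end{quote}
Indeed, suppose that her consortium is $S\cup\{g(S)\}$. Lemma~\ref{lem:agree}(2) rules out $z\in S$. So $z=g(S)$, and (a) holds.

By Lemma~\ref{lem:agree}(3), some $x\in X$ is an endpoint of a hidden link and has $s(x)\le|X|$. Measure distances in the subgraph of $I$ induced by $X$. We prove by induction that a member of $X$ at distance $t$ from $x$ lies in a funded bare set of size at most $|X|+t$. Since all distances are less than $|X|$, this gives (b).

The case $t=0$ follows from $(*)$. Let $z$ be at distance $t+1$, and let $y\in X$ be a neighbor of $z$ at distance $t$. Then $y$ lies in a funded bare set $S$ with $|S|\le|X|+t$. If $z\in S$, we are done, so let $z\notin S$. If the link $yz$ were in $H$, then~\eqref{eq:bare} would give (a). So the link is hidden, and $z$ is a winner. Applying Lemma~\ref{lem:agree}(2) to $z$ and $S\cup\{z\}$ gives
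\[
s(z)\ \le\ |S|+1\ \le\ |X|+t+1\ \le\ 2|X| .
\]
By $(*)$, the consortium of $z$ is bare.
\end{proof}

\begin{theorem}
\label{thm:many}
For every number $K$ of grants, the Disclosure Game has SPOA at most $48$ with rule $f_2$, and at most $K\sqrt{3/2}$ with rule $f_1$.
\end{theorem}

\begin{proof}
The second bound follows from Theorem~\ref{thm:one}, since $\OPT(I)$ is at most $K$ times the average of SOW. For the first, by Lemmas~\ref{lem:exist} and~\ref{lem:dispute}, it suffices to consider a strong equilibrium with agreement.

If $q\le32\alpha$, then $\OPT(I)=q$ by Lemma~\ref{lem:guest}. The winner has average at least $2\alpha/3$, so the ratio is at most $48$.

Now let $q>32\alpha$. Take an optimal award of $I$, and choose a smallest eligible subset of each of its consortia. Call the resulting family $\mathcal X$. Its sets are disjoint, and Lemma~\ref{lem:tree} gives
\[
\OPT(I)\ \le\ 3\sum_{X\in\mathcal X}\frac{T}{|X|}.
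\]
We split this sum into three parts.

The sets that are eligible in $H$ form an award in $H$, and $T/|X|\le\avg(X)$ for each. They contribute at most $q$.

Among the other sets, one that satisfies Lemma~\ref{lem:charge}(a) with guest $g(S)$ contributes $T/|X|\le2T/|S|\le2\avg(S)$. Each $S$ has at most one guest, and this guest lies in at most one set of $\mathcal X$. So these sets contribute at most $2\sum\avg(S)$, summed over the sets $S\in\mathcal S$ that are not bare.

Each remaining set $X$ satisfies Lemma~\ref{lem:charge}(b). Writing $S(i)$ for the bare set that contains $i$, we get
\[
\frac{T}{|X|}\ \le\ \sum_{i\in X}\frac{v_i}{|X|}\ \le\ 2\sum_{i\in X}\frac{v_i}{|S(i)|}.
\]
By disjointness, these sets contribute at most $2\sum\avg(S)$, summed over the bare sets $S\in\mathcal S$.

The last two parts total at most $2q$. Hence $\OPT(I)\le9q$, and by~\eqref{eq:quality} the ratio is at most $9\cdot16/3=48$.
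\end{proof}

\subsection{Additional Issues}

\subsubsection{Other objectives and other grants}

Kutten, Lavi and Trehan also ask what happens if the worth of a researcher depends on her partners, or if the grant depends on the size of the group. Let $K=1$, and keep the definition of eligibility. Suppose that the agency ranks consortia by an arbitrary function of their members and of those members' certified values. Suppose also that a winner's utility is any positive, strictly decreasing function of the size of her consortium. Define the best consortium by the new ranking. The proofs of Lemmas~\ref{lem:exist}--\ref{lem:guest} use neither averages nor the formula $M/|W|$. So under $f_0$ a strong equilibrium still exists, and every strong equilibrium funds the best consortium and at most one more researcher.

\subsubsection{Researchers who know only their own links}

To make a correct claim, a researcher must know the number of links in the network. One may prefer a protocol that asks for nothing of this kind. Call an appeal protocol \emph{local} if researchers submit only certificates, and submitting all of them is a strong equilibrium at every instance. Its \emph{ratio} is the worst ratio between the optimum and the outcome of this particular equilibrium. Local protocols can match the factor $2$ of MAGNET in this sense, but cannot reach $\sqrt{3/2}$.

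\begin{theorem}
Let $K=1$. Some local protocol has ratio at most $2$. Every local protocol has ratio at least $\psi\approx1.3247$, the real root of $\psi^3=\psi+1$.
\end{theorem}

\begin{proof}
Let $H^W$ be $H$ with a link added between every two members of $W$. Call an eligible set $W$ \emph{safe} in $H$ if $\avg(Y)\le2\avg(W)$ for every $Y$ that is eligible in $H^W$ and has $|Y|\ge|W|$. The protocol funds the first safe set, in the order by size and then by the fixed order.

The best consortium $S$ of $H$ is safe. Indeed, let $Y$ be eligible in $H^S$ with $|Y|\ge|S|$. Either $Y$ is eligible in $H$, or $S\cup Y$ is eligible in $H$ and has average at least $\avg(Y)/2$. So the funded set $W$ has $|W|\le|S|$. Since $W$ is safe, $\avg(S)\le2\avg(W)$.

Let $W$ be funded under full disclosure. Suppose that a coalition $D$ gains by producing a record $H$ with winner $W'$. All missing links lie inside $D\subseteq W'$, so $H^{W'}=I^{W'}$, and $W'$ is safe in $I$. Hence $W$ precedes $W'$. In particular $|W|\le|W'|$, so $D$ is disjoint from $W$. But then $W$ is eligible and safe in $H$, and $W'$ would not have been chosen.

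For the lower bound, set $T=1$, $\ell=\lfloor\psi k\rfloor$ and $\epsilon=1/k^2$, with $k$ large. Let $I$ be the path $1,\dots,k+\ell$, with $v_1,\dots,v_k$ as in the proof of Theorem~\ref{thm:one}, with $v_{k+\ell}=\psi^2-1<1$, and with all other values $0$. Then $\OPT(I)\ge1/k$. A protocol with finite ratio funds a prefix of some size $j\ge k$.

If $j=k+\ell$, the ratio is at least $(k+\ell)/(k\psi^2)$, which tends to $(1+\psi)/\psi^2=\psi$. If $\ell+2\le j<k+\ell$, the ratio is at least $j/k\ge\psi$. Finally, let $j\le\ell+1$, and form $I^+$ by adding a link between $1$ and $k$. These two researchers can obtain the prefix by hiding the link. So the set funded at $I^+$ has at most $\ell+1$ members. It contains researcher $1$, so it cannot reach researcher $k+\ell$, and its average is at most $1/k$. The set $\{1,k,k+1,\dots,k+\ell\}$ has average at least $(\psi^2-1/k)/(\ell+2)$. This gives a lower bound on the ratio that again tends to $\psi$.
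\end{proof}

\section{Conclusions and Future Work}

When the agency does not know the network, the value of appeals can be measured against all deterministic protocols. For one grant, appeals lower the best SPOA from $3$ to $\sqrt{3/2}$. For $K$ grants, they lower it from order $K$ to a constant. Appeals bring out the links that losers know of, and a small excess in the winning consortia brings out enough of the links that only winners know of.

Several questions remain. We have not tried to optimize the constant $48$. What is the right constant for many grants? Where between $\psi$ and $2$ does the best local protocol lie? Our lower bounds use determinism and even splitting, and we make no claim about lotteries or bonuses. Our upper bounds concern pure equilibria, and the use of tickets to choose a chair may admit unwanted mixed ones. Can the same guarantees be obtained for mixed strategies? Finally, our selection rules solve the agency's optimization problem exactly, and we do not claim that they run in polynomial time. It would be useful to move this work to the researchers, so that the agency has only to check their proposals.

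\end{document}
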